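# Truncation Exponents of Quadratic Optimization over Second-Order Cones with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a possibly nonconvex quadratic program with linear constraints and $k$ second-order cone constraints is feasible but has no optimal solution. Its minimum over the ball of radius $r$ then diverges or converges like a power $r^\theta$. We ask which exponents occur when the dimension and the number of linear constraints are arbitrary. For one cone there are exactly eight: $2,\frac32,\frac43,1,\frac23,\frac12,-1,-2$. For two cones the exponents are $2$, all nonzero rationals up to $1$, and exactly eleven numbers between $1$ and $2$. For every $k\ge2$, all nonzero rationals up to $2-2^{2-k}$ occur, and only finitely many larger numbers do. The proofs rest on an identity for the error of the trapezoidal rule applied to the derivative of the value function.

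**Keywords** Quadratic programming · Second-order cone · Unattained infimum · Puiseux series

**Mathematics Subject Classification** 90C20 · 90C26 · 90C31 · 14P10

## 1 Introduction

We are concerned with quadratic programs of the form

$$
\begin{aligned}
V:=\inf\quad & F(x)=x^TQx+2c^Tx\\
\text{s.t.}\quad & Ax=b,\\
& x\in\mathcal K=\mathbb R^l_+\times\mathcal L_1\times\dots\times\mathcal L_k,
\end{aligned}
\tag{QP}
$$

where $Q$ is any symmetric matrix and each $\mathcal L_i=\{(\xi,w)\mid \|w\|\le\xi\}$ is a second-order cone of any dimension. If (QP) is feasible but has no optimal solution, one can add the constraint $\|x\|\le r$. For large $r$, the resulting value is either of order $-r^\theta$ with $\theta>0$, or exceeds $V$ by an amount of order $r^\theta$ with $\theta<0$. We call $\theta$ the *truncation exponent*. Our question is to describe the set $E_k$ of all truncation exponents of problems with $k$ cones.

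The question comes from Guo, Deng, Fang, Wang and Xing [6], who treated the case $l=0$, $k=1$ by an exact semidefinite reformulation based on Jin et al. [8]. When the infimum is finite and unattained, they bound the matrix variable by a sufficiently large number, whose size is left unspecified. When it is infinite, they search for a descent ray, and the search may fail. Neither difficulty arises for $k=0$, by the theorems of Frank and Wolfe [4] and Eaves [3]. Luo and Zhang [10] showed that attainment of finite infima survives one convex quadratic constraint but not two. Phạm [12] characterized boundedness and attainment for polynomial problems through expansions at infinity with rational exponents. For linear objectives, Nguyen [11] derived truncation laws from an assumed expansion of the feasible set, and obtained the exponent $-1$ for hyperboloids. Related exponents appear in error bounds, namely $1/4$ for the trust-region subproblem [7] and $2^{-k}$ for linear systems over $k$ second-order cones (see [9, 14]). To our knowledge, $E_k$ has not been determined for any $k\ge1$.

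We prove that

$$E_1=\left\{-2,\,-1,\,\tfrac12,\,\tfrac23,\,1,\,\tfrac43,\,\tfrac32,\,2\right\},$$

and that exactly the seven values other than $\frac43$ occur in the setting of [6]. This gives the order of the bound needed there. A second cone makes the set infinite:

$$E_2=\{\theta\in\mathbb Q\mid 0\neq\theta\le1\}\cup\left\{\tfrac87,\tfrac65,\tfrac54,\tfrac43,\tfrac75,\tfrac{10}7,\tfrac32,\tfrac85,\tfrac53,\tfrac{12}7,\tfrac74\right\}\cup\{2\}.$$

For $k\ge3$ we determine $E_k$ up to a finite set.

Section 2 derives the basic identity. Section 3 treats one cone and Sect. 4 several cones. Section 5 gives instances realizing the listed exponents, and Sect. 6 concludes.

## 2 Notations and Preliminaries

Let $\mathcal F$ be the feasible region of (QP). We assume that $\mathcal F\ne\emptyset$ and that (QP) has no optimal solution. The block of $x$ in $\mathcal L_i$ is written $x^i$, and $f\asymp g$ means that $f/g$ eventually lies between two positive constants.

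We use two standard facts [2]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $r$ is, for large $r$, a convergent Laurent series in $r^{-1/N}$, for some $N$, with exponents bounded above. The largest exponent of $r$ in this series is denoted by $\deg$. Statements about such functions refer to large $r$.

For real $w$, let $[w]$ denote the function $\tau\mapsto\sinh(w\tau)$. Then $[-w]=-[w]$, and the functions $[w]$ with $w>0$ are linearly independent. The *frequencies* of a linear combination are the numbers $w>0$ for which $[w]$ has a nonzero coefficient.

### 2.1 Properties of the Truncated Problem

Fix $h\in\operatorname{int}\mathcal K$ and put

$$v(r)=\min\{F(x)\mid x\in\mathcal F,\ h^Tx\le r\}.$$

This function is semialgebraic and decreases to $V$ without reaching it. Let $V_0=V$ if $V$ is finite, and $V_0=0$ otherwise. Then

$$v(r)=V_0+ar^\theta(1+o(1)),\qquad \theta\in\mathbb Q,\quad a\theta<0,\quad\theta\le2. \tag{2.1}$$

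Since $h^Tx$ and $\|x\|$ are comparable on $\mathcal K$, the number $\theta$ is the truncation exponent, whatever norm is used.

Clearly $E_k\subseteq E_{k+1}$. In examples we allow free variables, linear inequalities and cone constraints on affine expressions, such as $z^2\le yw$ with $y,w\ge0$. Splitting variables and adding slacks gives the form (QP). The exponent is unchanged, because a point of norm at most $r$ has a lift of norm $O(r)$.

The proper faces of $\mathcal L_i$ are rays and $\{0\}$. Hence the smallest face of $\mathcal K$ containing $\mathcal F$ is, within its span, a cone of the same form with at most $k$ second-order factors. Passing to this face, we assume that there is a point $\bar x\in\mathcal F\cap\operatorname{int}\mathcal K$.

**Lemma 2.1** *There are semialgebraic curves $x(r)\in\mathcal F$ and $s(r)\in\mathcal K$ such that $F(x(r))=v(r)$, $h^Tx(r)=r$, $s(r)^Tx(r)=0$ and*

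$$\nabla F(x(r))-s(r)-v'(r)h\in\operatorname{range}(A^T). \tag{2.2}$$

*Proof* By (2.1), $v$ is eventually strictly decreasing, so every minimizer satisfies $h^Tx=r$. For $r>h^T\bar x$, the polyhedron $\{Ax=b,\ h^Tx\le r\}$ meets $\operatorname{int}\mathcal K$. The normal cone of its intersection with $\mathcal K$ is therefore the sum of the two normal cones [13, Corollary 23.8.1]. As $\mathcal K$ is self-dual, the first-order condition gives the assertions with some multiplier $\zeta(r)$ in place of $v'(r)$. Choose $x,s,\zeta$ semialgebraically.

The nonnegative function $\rho\mapsto s(r)^Tx(\rho)$ vanishes at $\rho=r$, so $s(r)^Tx'(r)=0$. Also $Ax'=0$ and $h^Tx'=1$. Hence $v'=\nabla F(x)^Tx'=\zeta$. □

### 2.2 Properties of the Multipliers

Define $B(r,\rho)=s(\rho)^Tx(r)$. The next lemma is a parametric analogue of the classical comparison of two stationary points of a quadratic function on a sphere [5].

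**Lemma 2.2** *For all large $r$ and $\rho$,*

$$v(r)-v(\rho)-\frac{r-\rho}2\big(v'(r)+v'(\rho)\big)=\frac12\big(B(r,\rho)-B(\rho,r)\big). \tag{2.3}$$

*Proof* Since $F$ is quadratic, $F(x)-F(z)=\frac12(\nabla F(x)+\nabla F(z))^T(x-z)$. Take $x=x(r)$, $z=x(\rho)$ and apply Lemma 2.1. □

We split $B$ according to the factors of $\mathcal K$. For an orthant coordinate, complementarity makes either $x_j$ or $s_j$ identically zero, so the orthant contributes nothing. The same is true of a cone with $x^i\equiv0$ or $s^i\equiv0$. For any other cone, complementarity gives

$$x^i=\xi_i\,(1,u_i),\qquad s^i=\lambda_i\xi_i\,(1,-u_i),\qquad \xi_i,\lambda_i>0,\quad\|u_i\|=1,$$

and its contribution is

$$B_i(r,\rho)=\tfrac12\lambda_i(\rho)\xi_i(\rho)\xi_i(r)\,\|u_i(r)-u_i(\rho)\|^2. \tag{2.4}$$

Call such a cone *turning* if $u_i$ is not constant. Only turning cones contribute to $B$. For these, define

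$$\mu_i=\deg\xi_i\le1,\qquad \sigma_i=\deg(\lambda_i\xi_i),\qquad \nu_i=-\deg\|u_i-u_i(\infty)\|>0.$$

If, in addition, $\lambda_i$ is not constant, let $\kappa_i$ be the largest *nonzero* exponent in its series, and put

$$d_i=\kappa_i+2\mu_i-2\nu_i,\qquad S_i=[\kappa_i+2\nu_i]-2[\kappa_i]+[\kappa_i-2\nu_i].$$

Note that $\kappa_i+\mu_i\le\sigma_i$. For all other cones put $d_i=-\infty$.

**Lemma 2.3** *Suppose that $\theta\notin\{1,2\}$ and that at most one cone has $d_i>\theta$. Then $I=\{i\mid d_i=\theta\}$ is nonempty, and there are constants $C_i\neq0$ such that*

$$(2-\theta)[\theta]-\theta[2-\theta]=\sum_{i\in I}C_iS_i. \tag{2.5}$$

*Proof* Put $r=Re^\tau$ and $\rho=Re^{-\tau}$, with $\tau\ne0$ fixed and $R\to\infty$. By (2.1) and termwise differentiation, the left side of (2.3) equals

$$aR^\theta\big(2\sinh\theta\tau-2\theta\sinh\tau\cosh(\theta-1)\tau\big)+o(R^\theta).$$

The expression in parentheses is the left side of (2.5).

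Cones with $d_i=-\infty$ contribute nothing to the right side of (2.3). By (2.4), each other cone contributes

$$(C_i'+o(1))\,R^{d_i}\cdot4\sinh(\kappa_i\tau)\sinh^2(\nu_i\tau)=(C_i'+o(1))\,R^{d_i}S_i(\tau),$$

where $C_i'\ne0$ does not depend on $\tau$. A single term with $d_i>\theta$ could not cancel, so there is none. Dividing by $aR^\theta$ and passing to the limit gives (2.5). Its left side has the two distinct frequencies $|\theta|$ and $2-\theta$, so $I\neq\emptyset$. □

## 3 One-Cone Case

For one cone, a single function $S_i$ must have only two frequencies. This can happen in just two ways.

**Lemma 3.1** *Let $S=[\alpha]-2[\beta]+[\gamma]$, where $\alpha>\beta>\gamma$ and $\alpha+\gamma=2\beta\ne0$. Then one of the following holds:*

1. *$S$ has the three distinct frequencies $|\alpha|,|\beta|,|\gamma|$;*
2. *$S=[2\beta]-2[\beta]$ and $\alpha-\beta=|\beta|$;*
3. *$S=[3\beta]-3[\beta]$ and $\alpha-\beta=2|\beta|$.*

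*Proof* The reflection $(\alpha,\beta,\gamma)\mapsto(-\gamma,-\beta,-\alpha)$ only changes the sign of $S$, so assume $\beta>0$. Then $\alpha>\max\{\beta,|\gamma|\}$. The first alternative holds unless $\gamma=0$ or $\gamma=-\beta$, and these cases give the other two. □

**Theorem 3.1** *We have $E_1=\{-2,-1,\frac12,\frac23,1,\frac43,\frac32,2\}$. The exponents of problems with $k=1$ and $l=0$ are exactly those other than $\frac43$.*

*Proof* Let $\theta\notin\{1,2\}$. Lemma 2.3 applies, and shows that the frequencies of $S_1$ are $|\theta|$ and $2-\theta$. By Lemma 3.1,

$$\frac{\theta}{2-\theta}\in\left\{\pm2,\pm3,\pm\tfrac12,\pm\tfrac13\right\}.$$

The solutions with $\theta<2$ are $-2,-1,\frac12,\frac23,\frac43,\frac32$.

Suppose that $l=0$ and $\theta=\frac43$. Since $I\ne\emptyset$, the reduction in Sect. 2.1 left $\mathcal L_1$ intact. Thus $x=x^1$, and $h^Tx(r)=r$ gives $\mu_1=1$. The frequencies are $\frac43$ and $\frac23$, so Lemma 3.1 gives $|\kappa_1|=2\nu_1=\frac23$. Then $d_1\in\{2,\frac23\}$, which contradicts $d_1=\theta$.

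Example 5.1 realizes all the stated values. □

We now apply this to the truncated semidefinite program of [6]. Let $\mathcal C$ be the closed convex hull of the matrices $Z(x)=\binom1x\binom1x^T$, $x\in\mathcal F$, and put

$$\bar Q=\begin{bmatrix}0&c^T\\c&Q\end{bmatrix},\qquad V_M=\min\{\bar Q\cdot Z\mid Z\in\mathcal C,\ \|Z\|\le M\}.$$

For $k=1$ and $l=0$, this is problem $(\mathrm{SP}_\mu)$ of [6] with $\mu=M$. Indeed, their semidefinite feasible region is closed and convex and contains every $Z(x)$. By [6, Lemma 4.1], each of its elements is a convex combination of such matrices plus terms $\binom0d\binom0d^T$, with $d$ a recession direction of $\mathcal F$. These terms are recession directions of $\mathcal C$.

**Corollary 3.1** *We have $|V_M-V_0|\asymp M^{\theta/2}$. In particular, if $k=1$ and $V$ is finite and unattained, the least $M$ with $V_M-V\le\epsilon$ is of order $\epsilon^{-1}$ or $\epsilon^{-2}$ as $\epsilon\to0$, with constants depending on the instance. Both orders occur with $l=0$.*

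*Proof* The matrices $Z(x(r))$ with $r\asymp\sqrt M$ give the required upper bound on $V_M$. By (2.1), compactness and nonattainment, there is $a'$ of the same sign as $a$ such that

$$F(x)\ge V_0+a'(1+\|x\|^2)^{\theta/2}\qquad(x\in\mathcal F).$$

The function $t\mapsto a't^{\theta/2}$ is convex and decreasing. Hence $\bar Q\cdot Z\ge V_0+a'(\operatorname{trace}Z)^{\theta/2}$ on $\mathcal C$, which gives the lower bound. The last assertions follow from Theorem 3.1. □

## 4 Multi-Cone Case

With several cones, terms of order higher than $R^\theta$ can cancel in (2.3). Section 4.1 shows that every nonzero rational up to $2-2^{2-k}$ then becomes possible. Section 4.2 shows that such cancellation cannot occur above this threshold. Section 4.3 completes the list for $k=2$.

### 4.1 Exponents When $\theta\le2-2^{2-k}$

Fix integers $0<j<N$ and put $\delta=j/N$. For scalar variables $x_0,\dots,x_N,y_1,y_2$, let $U=(x_0,\dots,x_{N-1})^T$ and $W=(x_1,\dots,x_N)^T$. Define

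$$\mathcal G=\{\|U\|\le y_1,\ \|W\|\le y_2\},\qquad G=x_0^2+2(y_1y_2-U^TW).$$

A product of two epigraph variables also appears in the nonattainment example of [10]. Here it makes $G$ penalize deviation from a geometric progression. We have $G\ge x_0^2$ on $\mathcal G$, with equality if $x_i=x_0t^i$ for some $t>0$ and both constraints are tight.

**Lemma 4.1** *On $\mathcal G$, with $g=\sqrt G$, we have $|x_j|\le2N\big(g+g^{1-\delta}|x_N|^\delta\big)$.*

*Proof* Assume $|x_j|>2Ng$. Then $U,W\ne0$. With $t=\|W\|/\|U\|$,

$$\|W-tU\|^2=2t\big(\|U\|\|W\|-U^TW\big)\le tg^2.$$

Thus $|x_0|\le g$ and $|x_i-tx_{i-1}|\le\sqrt t\,g$ for all $i\geq 1$. If $t\le1$, these give $|x_j|\le Ng$, so $t>1$. Iterating forward from $x_0$ and backward from $x_N$ yields

$$|x_j|\le Nt^jg,\qquad |x_j|\le t^{j-N}|x_N|+Ng.$$

The second inequality implies $|x_j|\le2t^{j-N}|x_N|$. Raise this to the power $\delta$, raise the first inequality to the power $1-\delta$, and multiply. The powers of $t$ cancel, and $|x_j|\le Ng^{1-\delta}|x_N|^\delta$. □

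**Theorem 4.1** *For $k\ge2$, the set $E_k$ contains $2-2^{-k}$ and every nonzero rational $\theta\le2-2^{2-k}$.*

*Proof* First minimize $G$ over $\mathcal G\cap\{x_j=1\}$. By Lemma 4.1, on the ball of radius $r$ the objective is at least a positive constant times $r^{-2\delta/(1-\delta)}$. For large $t$, the progression $x_i=t^{i-j}$ gives a point of norm $\asymp t^{N-j}$ with $G=t^{-2j}$. Hence the exponent is $-2\delta/(1-\delta)$, which can be any negative rational.

Next let $m\ge0$ and $\eta=1-2^{-m}$. On nonnegative variables $y,z_0,\dots,z_m$ impose the standard tower of $m$ cones [1],

$$z_0=1,\qquad z_i^2\le yz_{i-1}\quad(i=1,\dots,m).$$

If $y\le r$, then $z_m\le r^\eta$. Equality holds at $y=r$, $z_i=r^{1-2^{-i}}$, a point of norm $O(r)$. Minimizing $-yz_m$ shows that $2-2^{-m}\in E_m$.

Finally, minimize $G-2z_mx_j$ over the product of $\mathcal G$ and this tower, which uses $m+2$ cones. Put

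$$\theta=\frac{2(\delta+\eta)}{1+\delta}>2\eta.$$

By Lemma 4.1 and minimization over $g\ge0$, the objective on the ball of radius $r$ is at least

$$g^2-4Nr^\eta g-4Nr^{\delta+\eta}g^{1-\delta}\ge-C(r^{2\eta}+r^\theta).$$

Conversely, take $z_m=r^\eta$ and $x_i=r^\eta t^{i+j}$, where $t^{N+j}=r^{1-\eta}$. This gives a point of norm $O(r)$ with objective value $-r^{2\eta}t^{2j}=-r^\theta$. So the exponent is $\theta$.

As $\delta$ runs through the rationals in $(0,1)$, $\theta$ runs through those in $(2-2^{1-m},\,2-2^{-m})$. The right endpoint was obtained above. Taking $m=0,\dots,k-2$ completes the proof. □

### 4.2 Exponents When $\theta>2-2^{2-k}$

A large exponent forces many blocks of $s(r)$ to grow faster than $r$. These blocks cannot take part in a cancellation above the order $R^\theta$.

**Lemma 4.2** *Let $1<\theta<2$, and let $J$ be the set of turning cones with $\sigma_i>1$. Then*

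(a) *$\sigma_i\le\theta$ for every turning cone;*

(b) *$d_i\le\theta$ for every $i\in J$;*

(c) *$\theta\le2-2^{-|J|}$.*

*Proof* For fixed $z\in\mathcal F$, Lemma 2.1 and the identity $\nabla F(x)^Tx=2F(x)-2c^Tx$ give

$$s(\rho)^Tz=\big(\nabla F(x(\rho))-v'(\rho)h\big)^T(z-x(\rho))=\rho v'(\rho)-2v(\rho)+O(\rho). \tag{4.1}$$

The leading term is $a(\theta-2)\rho^\theta$, with a positive coefficient. Taking $z=\bar x\in\operatorname{int}\mathcal K$ gives $\|s(\rho)\|=O(\rho^\theta)$, which proves (a).

Expand $B(r,\rho)$ as a double series in monomials $r^p\rho^q$. By (4.1) with $z=x(r)$, the coefficient of $\rho^q$ is independent of $r$ whenever $q>1$. Cones outside $J$ contribute no terms with $q>1$. Therefore $B_J=\sum_{i\in J}B_i$ has the following property:

(∗) Every monomial $r^p\rho^q$ of $B_J$ with $q>1$ has $p=0$, and the monomial $\rho^\theta$ occurs.

In particular, $J\ne\emptyset$. By (2.4), the largest total degree in $B_i$ is $\omega_i=\sigma_i+\mu_i-2\nu_i$. The terms of that degree sum to $c_i\rho^{\omega_i}P_i(r/\rho)$, where $c_i>0$ and

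$$P_i(t)=t^{\mu_i-2\nu_i}-2t^{\mu_i-\nu_i}+t^{\mu_i}.$$

Let $\omega=\max_{i\in J}\omega_i$, let $J'$ be the set of maximizers, and put $P=\sum_{i\in J'}c_iP_i$. By (∗), $\omega\ge\theta$.

Choose $i\in J'$ minimizing $e=\mu_i-2\nu_i$. Only positive terms contribute to the coefficient of $t^e$ in $P$. Hence $r^e\rho^{\omega-e}=r^e\rho^{\sigma_i}$ occurs in $B_J$. Now (∗) gives $e=0$, and (a) gives $\omega=\sigma_i\le\theta$. Thus $\omega=\theta$. Since $d_i\le\omega_i$ for all $i\in J$, (b) follows.

By (∗), the only term of $P$ with exponent below $\theta-1$ is its positive constant term. So, for each $w\in[0,\theta-1)$, the coefficients of $P$ with exponents at most $w$ have a positive sum. The corresponding sum for $P_i$ is positive only if $w\in[\mu_i-2\nu_i,\mu_i-\nu_i)$. These intervals, for $i\in J'$, therefore cover $[0,\theta-1)$.

Apply the map $w\mapsto-\log_2(1-w)$. Since $\mu_i\le1$, the image of the $i$th interval has length

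$$\log_2\frac{1-\mu_i+2\nu_i}{1-\mu_i+\nu_i}\le1.$$

Hence $-\log_2(2-\theta)\le|J|$, which is (c). □

**Theorem 4.2** *For every $k\ge2$,*

$$E_k=\{\theta\in\mathbb Q\mid0\ne\theta\le2-2^{2-k}\}\cup\Sigma_k\cup\{2\},$$

*where $\Sigma_k$ is a finite subset of $(2-2^{2-k},\,2-2^{-k}]$ containing $2-2^{-k}$.*

*Proof* Define $\Sigma_k=E_k\cap(2-2^{2-k},2)$. In view of Theorems 3.1 and 4.1, only its upper bound and finiteness remain to be proved. Let $\theta\in\Sigma_k$. Lemma 4.2(c) gives $\theta\le2-2^{-k}$ and $|J|\ge k-1$. By Lemma 4.2(b), at most one cone has $d_i>\theta$. Hence (2.5) holds.

Choose a basis of $\operatorname{span}\{S_i\mid i\in I\}$ from among the $S_i$, say of size $m\le k$. Write their coefficients as the rows of an integer matrix $\Gamma$, with columns $\Gamma_w$ indexed by frequencies. The absolute values in each row sum to at most $4$, so each $m\times m$ minor has absolute value at most $4^k$.

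Every $S_i$ has derivative zero at $\tau=0$, so the span contains no single function $[w]$ with $w>0$. By (2.5), its elements with frequencies in $\{\theta,2-\theta\}$ thus form a one-dimensional space. Consequently the remaining columns of $\Gamma$ have rank $m-1$. Let $\Gamma'$ consist of $m-1$ independent ones among them.

The vector $w\mapsto\det(\Gamma',\Gamma_w)$ is a nonzero combination of the rows of $\Gamma$ and vanishes outside $\{\theta,2-\theta\}$. It is therefore proportional to the coefficient vector of (2.5). Hence $\theta/(2-\theta)$ is a quotient of two positive integers not exceeding $4^k$, and $\Sigma_k$ is finite. □

### 4.3 Complete List for Two Cones

**Theorem 4.3** $\Sigma_2=\left\{\frac87,\frac65,\frac54,\frac43,\frac75,\frac{10}7,\frac32,\frac85,\frac53,\frac{12}7,\frac74\right\}$.

*Proof* Let $\theta\in\Sigma_2$, so that (2.5) holds. For $i\in I$, the equation $d_i=\theta$ and Lemma 4.2(a) give

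$$\kappa_i-2\nu_i=\theta-2\mu_i\ge\theta-2,\qquad \kappa_i+2\nu_i=2(\kappa_i+\mu_i)-\theta\le\theta.$$

Put $T=\theta/(2-\theta)>1$. After rescaling $\tau$ and the constants, (2.5) becomes

$$[T]-T[1]=\sum_{i\in I}C_iS_i,\qquad S_i=[\alpha_i]-2[\beta_i]+[\gamma_i],$$

where $T\ge\alpha_i>\beta_i>\gamma_i\ge-1$ and $\alpha_i+\gamma_i=2\beta_i\ne0$. We may assume that $T$ is a frequency of $S_1$. Then $\alpha_1=T$ and $\beta_1>0$.

Call a frequency *spare* if it differs from $1$ and $T$. If $S_1$ has none, Lemma 3.1 gives $T\in\{2,3\}$. Otherwise $I=\{1,2\}$, and $S_1,S_2$ have the same spare frequencies, with proportional coefficients.

Suppose that there are two spare frequencies, $\beta_1$ and $|\gamma_1|$. Then $1$ is not a frequency of $S_1$, so the frequencies of $S_2$ are $\beta_1,|\gamma_1|,1$. The coefficients of $[\beta_1]$ and $[\gamma_1]$ in $S_2$ are in the ratio $-2:1$. Thus, up to reflection, the triple of $S_2$ has midpoint $\beta_1$ and one endpoint $\gamma_1$. Its other endpoint is then $2\beta_1-\gamma_1=T$, whereas it must be $\pm1$. This is a contradiction.

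So there is exactly one spare frequency $w$. The first two columns below list all admissible triples with first entry $T$ whose only spare frequency is $w$.

| Triple | Condition | Solutions $T>1$ when $w\in\{\frac13,\frac12,2,3\}$ |
|---|---|---|
| $(T,w,1)$ | $w=(T+1)/2$ | $3,\ 5$ |
| $(T,w,0)$ | $w=T/2$ | $4,\ 6$ |
| $(T,w,-1)$ | $w=(T-1)/2$ | $\frac53,\ 2,\ 5,\ 7$ |
| $(T,w,-w)$ | $w=T/3<1$ | $\frac32$ |
| $(T,1,2-T)$ | $w=\lvert T-2\rvert<1$ | $\frac32,\ \frac53,\ \frac73,\ \frac52$ |

If $T$ is not a frequency of $S_2$, then its frequencies are $1$ and $w$. Lemma 3.1 gives $w\in\{\frac13,\frac12,2,3\}$, so $T$ appears in the third column.

If $T$ is a frequency of $S_2$, both triples appear in the table. They lie in different rows, since $w$ cancels while $T$ does not. No two of the first four conditions are compatible. Combining the fifth with the second, third or fourth gives $T=\frac43,\frac53,\frac32$, respectively, and the fifth is incompatible with the first.

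Altogether,

$$T\in\left\{\tfrac43,\tfrac32,\tfrac53,2,\tfrac73,\tfrac52,3,4,5,6,7\right\},$$

and $\theta=2T/(T+1)$ gives the stated list. Examples 5.1–5.3 realize all eleven values. □

**Remark 4.1** Three-term progressions also govern representations of geometric means by three-dimensional cones, through mediated sets [15]. There the constraints are monomial inequalities by assumption. Here the progressions are derived from arbitrary data, and the relation $[-w]=-[w]$ permits additional cancellations.

## 5 Examples

In each example we bound the objective from below on the ball of radius $r$, and give a feasible point of norm $O(r)$ whose value has the same order.

**Example 5.1** Let $(y,z,w)$ lie in the cone $z^2\le yw$, $y,w\ge0$. The following problems have $k=1$ and $l=0$.

| Objective | Equality | Point $(y,z,w)$ | $\theta$ |
|---|---|---|---|
| $-y^2$ | none | $(r,0,0)$ | $2$ |
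| $-yz$ | $w=1$ | $(r,r^{1/2},1)$ | $3/2$ |
| $-y$ | none | $(r,0,0)$ | $1$ |
| $w^2-2z$ | none | $(r,r^{2/3},r^{1/3})$ | $2/3$ |
| $-z$ | $w=1$ | $(r,r^{1/2},1)$ | $1/2$ |
| $w$ | $z=1$ | $(r,1,r^{-1})$ | $-1$ |
| $w^2$ | $z=1$ | $(r,1,r^{-1})$ | $-2$ |

The lower bounds follow from $y\le r$ and $|z|\le\sqrt{rw}$.

For $\theta=\frac43$, set $w=1$, add a variable $u\ge0$, and minimize $y^2-2uz$. The objective is at least $y^2-2r\sqrt y\ge-Cr^{4/3}$. It equals $-r^{4/3}$ at $(y,z,u)=(r^{2/3},r^{1/3},r)$.

**Remark 5.1** A quadratic function that tends to $-\infty$ along a ray does so at least linearly. Hence the descent ray sought in Step 4 of [6, Algorithm 2] does not exist when $\theta\in\{\frac12,\frac23\}$.

**Example 5.2** Minimize $w^2-yz$ over $u,w,y,z\ge0$ subject to one of the following pairs of constraints. Each pair implies $z\le w^\delta y^\eta$, and the last column is $\theta=2(1+\eta)/(2-\delta)$.

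| Constraints | $(\delta,\eta)$ | $\theta$ |
|---|---|---|
| $z^2\le u,\ u^2\le w$ | $(1/4,\,0)$ | $8/7$ |
| $z^2\le u,\ u^2\le zw$ | $(1/3,\,0)$ | $6/5$ |
| $z^2\le u,\ u^2\le y$ | $(0,\,1/4)$ | $5/4$ |
| $z^2\le u,\ u^2\le yw$ | $(1/4,\,1/4)$ | $10/7$ |
| $z^2\le wu,\ u^2\le w$ | $(3/4,\,0)$ | $8/5$ |
| $z^2\le yu,\ u^2\le z$ | $(0,\,2/3)$ | $5/3$ |
| $z^2\le yu,\ u^2\le w$ | $(1/4,\,1/2)$ | $12/7$ |
| $z^2\le yu,\ u^2\le y$ | $(0,\,3/4)$ | $7/4$ |

The objective is at least $w^2-r^{1+\eta}w^\delta\ge-r^\theta$. Take $y=r$, $w=\frac12r^{\theta/2}$, and the positive $u,z$ that make both constraints tight. The objective value is then $(\frac14-2^{-\delta})r^\theta<0$.

**Example 5.3** Minimize $uw-yz$ over $u,w,y,z\ge0$ subject to $z^2\le u$ and $u^2\le yw$. The objective is at least $z^6/r-rz\ge-r^{7/5}$. At

$$y=r,\qquad z=\tfrac12r^{2/5},\qquad u=z^2,\qquad w=z^4/r,$$

it equals $-\frac{31}{64}r^{7/5}$. Hence $\theta=\frac75$.

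## 6 Conclusion

We have determined all truncation exponents of quadratic programs with linear constraints and one or two second-order cones. One cone allows eight exponents, regardless of the dimension. For the semidefinite reformulation in [6], a finite unattained infimum is therefore approximated within $\epsilon$ by a bound of order $\epsilon^{-1}$ or $\epsilon^{-2}$. With $k\ge2$ cones, the number $2-2^{2-k}$ separates a range in which every nonzero rational occurs from one containing only finitely many exponents. An explicit description of the finite sets $\Sigma_k$ for $k\ge3$ remains open.

## References

[1] Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)

[2] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

[3] Eaves, B.C.: On quadratic programming. Manag. Sci. **17**, 698–711 (1971)

[4] Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)

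[5] Gander, W.: Least squares with a quadratic constraint. Numer. Math. **36**, 291–307 (1981)

[6] Guo, X., Deng, Z., Fang, S.-C., Wang, Z., Xing, W.: Quadratic optimization over a second-order cone with linear equality constraints. J. Oper. Res. Soc. China **2**, 17–38 (2014)

[7] Jiang, R., Li, X.: Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. Math. Oper. Res. **47**, 3025–3050 (2022)

[8] Jin, Q., Tian, Y., Deng, Z., Fang, S.-C., Xing, W.: Exact computable representation of some second-order cone constrained quadratic programming problems. J. Oper. Res. Soc. China **1**, 107–134 (2013)

[9] Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48 (2021)

[10] Luo, Z.-Q., Zhang, S.: On extensions of the Frank–Wolfe theorems. Comput. Optim. Appl. **13**, 87–110 (1999)

[11] Nguyen, V.: Attainment boundaries and escape rates in asymptotically conic optimization. arXiv:2608.10341 (2026)

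[12] Phạm, T.-S.: Tangencies and polynomial optimization. arXiv:1902.06041 (2019)

[13] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[14] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)

[15] Wang, J.: Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924 (2022)
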